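\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\EAR}{\exists{\cdot}\forall\mathbb R}
\newcommand{\lrho}{\underline{\rho}}

\title{Min Max Generalization for Deterministic Batch Mode Reinforcement Learning: Exact Complexity and Relaxation Schemes with Guaranteed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $\min\max$ generalization problem of deterministic batch mode reinforcement learning, which Fonteneau, Ernst, Boigelot and Louveaux \cite{FEBL12} proved NP-hard. First, we determine its exact complexity. With two actions and any fixed state dimension $d\ge2$, evaluating the worst-case return of a sequence of actions is complete for the existential theory of the reals, and choosing the best sequence is complete for $\EAR$. For $d=1$ these problems are NP-complete and $\Sigma_2^p$-complete. We then give two schemes whose distance to the $\min\max$ value is guaranteed. The first reaches accuracy $\varepsilon$ through an integer program of size polynomial in the input and in $\log(1/\varepsilon)$. The second is a polynomial-time additive approximation scheme for the whole $\min\max$ problem on a cube of fixed dimension, with a fixed number of actions and a fixed Lipschitz constant $L_f<1$. The threshold is sharp: for $d\ge2$ and every $L_f>1$, it is $\Sigma_2^p$-hard to distinguish a guaranteed average reward of almost $1$ from one of at most $0$.
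\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL) \cite{SB}, an agent uses experience of a system to find actions that collect large rewards. In batch mode RL \cite{EGW}, this experience is a finite sample of transitions that cannot be enlarged. When the state space is continuous, most states are absent from the sample, and any performance guarantee must account for what the system could do at those states.

The $\min\max$ approach of \cite{FMWE} does so for deterministic systems with known Lipschitz constants. It assigns to each sequence of $T$ actions its worst return over all environments that agree with the sample, and it selects a sequence whose worst return is largest. It therefore involves an \emph{evaluation} problem and a \emph{planning} problem.

Fonteneau, Ernst, Boigelot and Louveaux \cite{FEBL12} proved that evaluation is NP-hard when the state dimension is part of the input. For $T=2$ they gave a trust-region bound and a Lagrangian bound, both at least as good as the CGRL bound of \cite{FMWE}. They extended these relaxations to all horizons in \cite{FEBL13}. In these works the complexity of evaluation is bounded only from below, planning is left to a search through all sequences, and the error of the relaxations is controlled through the sample dispersion.

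In this paper, we replace NP-hardness by completeness theorems for both problems. Evaluation in the plane is as hard as solving arbitrary polynomial systems over the reals, and planning is $\Sigma_2^p$-hard even on the line. We then give lower bounds of any prescribed accuracy, however sparse the sample is. Finally, we show that polynomial-time approximability changes at the value $1$ of the Lipschitz constant of the dynamics.

The material is arranged in the following way:
\begin{itemize}
\item Section \ref{s:related} discusses earlier work, and Section \ref{s:formal} states the problems,
\item Section \ref{s:exact} gives the exact complexity
\begin{itemize}
\item of evaluation (Theorem \ref{t:eval}),
\item of planning (Theorem \ref{t:plan}),
\end{itemize}
and shows that a bounded horizon puts evaluation in NP (Theorem \ref{t:fixed}),
\item Section \ref{s:schemes} deals with approximation:
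\begin{itemize}
\item the lattice scheme applies to all instances (Theorem \ref{t:lattice}),
\item the block scheme plans in polynomial time when $L_f<1$ (Theorem \ref{t:block}),
\item the same task is $\Sigma_2^p$-hard when $L_f>1$ (Theorem \ref{t:gap}),
\end{itemize}
\item Section \ref{s:conclusions} lists the remaining questions.
\end{itemize}
Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Setting & Evaluation & Planning\\
\hline
exact, $T$ fixed & in NP & in coNP\\
exact, $d=1$ & NP-complete & $\Sigma_2^p$-complete\\
exact, $d\ge2$ & $\ER$-complete & $\EAR$-complete\\
error given in binary, $d\ge2$ & NP-complete & $\Sigma_2^p$-complete\\
error $\varepsilon L_\rho T$, $L_f<1$ & polynomial time & polynomial time\\
error $\varepsilon L_\rho T$, $L_f>1$, $d\ge2$ & NP-hard & $\Sigma_2^p$-hard\\
\hline
\end{tabular}
\caption{Overview. In the last two rows the state space is $[0,1]^d$, and $d$, $L_f$, $\varepsilon\in(0,1)$ and the number $m\ge2$ of actions are fixed.}
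\label{tab}
\end{table}

\section{Related Work}\label{s:related}

The closest works are \cite{FEBL12,FEBL13}. Their hardness proof goes through the problem of finding a farthest point in an intersection of balls, which is studied further in \cite{XYW}. Our reductions exploit a different feature: all stages of a trajectory use the same unknown function. Bounds on returns under a Lipschitz assumption on the value function are computed in \cite{TFZPL}.

A similar coupling appears in robust Markov decision processes with non-rectangular uncertainty. Evaluation is NP-hard there \cite{WKR}, and completeness results for theories of the reals were obtained recently \cite{EJPS,RMDP}. In that model, polynomials arise as products of unknown transition probabilities. Here the transitions are deterministic and are constrained only by the sample and the Lipschitz constants.

Several of our tools come from elsewhere. We reduce from the problem ETR-INV of \cite{AAM}. Computing with crossed parallelograms goes back to Kempe \cite{Kempe}, and the $\ER$-hardness of linkages is treated in \cite{Schaefer}. Letting one branch of an automaton check the format of a word is a classical device \cite{SM}. The proof of Theorem \ref{t:fixed} guesses active constraints, as in \cite{Vavasis}, and then applies \cite{GP}. Lemma \ref{l:repair} adapts the idea of enlarging the domain before applying Kirszbraun's theorem, which is used to study the continuity of Lipschitz extensions in \cite{Kopecka,Ciosmak}.

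\section{Problem Formalization}\label{s:formal}

We recall the model of \cite{FMWE,FEBL12} and then define the decision problems.

\subsection{Batch Mode Reinforcement Learning}

The state space $\X$ is $\R^d$ or a closed box in $\R^d$, and the action space is $\U=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm, $x(i)$ for the coordinates of $x$, and $e=e_1,\dots,e_d$ for the standard basis. Constants $L_f,L_\rho>0$, a horizon $T$ and an initial state $x_0\in\X$ are given.

An \emph{environment} is a pair of maps $f:\X\times\U\to\X$ and $\rho:\X\times\U\to\R$ that are respectively $L_f$- and $L_\rho$-Lipschitz in the state. The return of $\bar u=(u_0,\dots,u_{T-1})$ is $\sum_{t<T}\rho(x_t,u_t)$, where $x_{t+1}=f(x_t,u_t)$.

A \emph{transition} $(x,u,r,y)\in\X\times\U\times\R\times\X$ consists of a state, an action, a reward and a successor. A family of transitions is \emph{consistent} if any two members with the same action satisfy
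\begin{equation}\label{e:cons}
\|y-y'\|\le L_f\|x-x'\|,\qquad |r-r'|\le L_\rho\|x-x'\|.
\end{equation}
The \emph{sample} $\F$ is a finite consistent family in which every action occurs. An environment is \emph{compatible} if $f(x,u)=y$ and $\rho(x,u)=r$ for all $(x,u,r,y)\in\F$.

\subsection{Min Max Generalization}

\begin{definition}[Worst-case Return and Min Max Value]
$B^{\bar u}$ is the least return of $\bar u$ over the compatible environments, and $B^*\triangleq\max_{\bar u\in\U^T}B^{\bar u}$.
\end{definition}

Kirszbraun's theorem \cite{Kirszbraun} says that an $L$-Lipschitz map from a subset of $\R^p$ to $\R^q$ has an $L$-Lipschitz extension to $\R^p$. Since the projection on $\X$ is $1$-Lipschitz, every consistent family is interpolated by an environment. Thus $B^{\bar u}$ is the value of the program studied in \cite{FEBL12}:

\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
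$(\mathcal P_T)$: minimize $\sum_{t<T}\mathbf r_t$ over $\mathbf r_t\in\R$ and $\mathbf x_t\in\X$, subject to $\mathbf x_0=x_0$ and to the consistency of $\F\cup\{(\mathbf x_t,u_t,\mathbf r_t,\mathbf x_{t+1}):t<T\}$.
\end{minipage}}\medskip

The feasible set is nonempty and compact, so the minimum is attained. The smallest compatible reward function is
\[
\lrho(x,u)\triangleq\max_{(x',u,r',y')\in\F}\ r'-L_\rho\|x-x'\|,
\]
and we may always take $\rho=\lrho$ when computing $B^{\bar u}$. The following standard fact allows a sample to determine $f$ on a whole region.

\begin{lemma}\label{l:pin}
If a $1$-Lipschitz map $f:\R^d\to\R^d$ agrees with an isometry $\iota$ on a finite set, then it agrees with $\iota$ on the convex hull of that set.
\end{lemma}
\begin{proof}
Let $x=\sum_pw_pp$ be a convex combination of points of the set, and let $x'=\iota^{-1}(f(x))$. Then $\|x'-p\|\le\|x-p\|$ for each $p$, while $\sum_pw_p\|x'-p\|^2=\|x'-x\|^2+\sum_pw_p\|x-p\|^2$. Hence $x'=x$.
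\end{proof}

\subsection{Decision Problems}

All data are rational, and $T$ is written in unary.

\begin{definition}[Evaluation and Planning]
Given an instance and a threshold $\theta$, \textsc{Eval} asks whether $B^{\bar u}\le\theta$ for a given $\bar u$, and \textsc{Plan} asks whether $B^*>\theta$.
\end{definition}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the ordered field $\R$. It contains NP. A language $\mathcal L$ is in $\EAR$ if there are $\mathcal A\in\ER$ and a polynomial $p$ such that
\begin{equation}\label{e:class}
w\in\mathcal L\iff\exists b\in\{0,1\}^{p(|w|)}:\ (w,b)\notin\mathcal A .
\end{equation}
Requiring $\mathcal A\in\mathrm{NP}$ instead gives the class $\Sigma_2^p$, so $\Sigma_2^p\subseteq\EAR$.

\section{Exact Complexity of the $T$-stage Case}\label{s:exact}

The reductions of this section use a fixed dimension $d$, two actions, $\X=\R^d$ and $L_f=L_\rho=1$. When all sampled rewards are zero, $-\lrho(x,u)$ is the distance from $x$ to the sampled states of action $u$. A worst-case trajectory therefore stays as far from the sample as it can. In our instances this places it on unit spheres, so we begin with a problem about unit vectors.

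\subsection{Sphere Systems}

Let $\mathcal Q$ be a finite set of rational orthogonal $d\times d$ matrices that contains $\pm I$ and is closed under inversion.

\begin{definition}[Sphere System]
The unknowns are unit vectors $z_1,\dots,z_N\in\R^d$, and $z_0\triangleq e$. A \emph{term} is an expression $Qz_i$ with $Q\in\mathcal Q$ and $0\le i\le N$. A \emph{comparison} is an inequality
\[
\|a'e+\tau_1'-\tau_2'\|\le\|ae+\tau_1-\tau_2\|
\]
in four terms, whose \emph{type} $(a,a')$ is $(0,0)$ or $(a,a-2)$ with $a\in\{4,\dots,9\}$. A \emph{sphere system of size $N$} is a list of at most $N$ comparisons.
\end{definition}

\begin{lemma}\label{l:sphere}
For a suitable $\mathcal Q$ depending only on $d$, solvability of sphere systems is NP-hard if $d=1$ and $\ER$-hard if $d\ge2$.
\end{lemma}
\begin{proof}
For $d=1$, read $1$ as true and $-1$ as false, so that literals are terms. The comparison $|2+1-\ell_1|\le|4+\ell_2-(-\ell_3)|$ says $\ell_1+\ell_2+\ell_3\ge-1$, which is the clause $\ell_1\vee\ell_2\vee\ell_3$. This encodes 3-SAT.

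Let $d\ge2$. By \cite[Theorem 7]{AAM}, it is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $xy=1$ and $x+y=w$ has a solution with all variables in $[1/2,2]$. We express these equations by comparisons, and we let $\mathcal Q$ contain the finitely many matrices used. Put
\[
\nu(s)\triangleq\Big(\frac{s^2-1}{s^2+1},\ \frac{2s}{s^2+1},\ 0,\dots,0\Big).
\]
For $s>0$, the polar angle $\alpha\in(0,\pi)$ of this unit vector satisfies $s=\cot(\alpha/2)$. For rational $s$, it is the image of $e$ under a rational rotation.

\emph{Ranges and inversion.} The comparison $\|\tau-\tau'\|\le\|e-e\|$ expresses $\tau=\tau'$. Imposing $z_i=\operatorname{diag}(1,1,-1,\dots,-1)z_i$ puts $z_i$ in the plane of $e_1,e_2$. For $K\ge1$, the further condition $\|z_i-\nu(1)\|\le\|\nu(K)-\nu(1)\|$ says that $z_i=\nu(s)$ with $s\in[1/K,K]$. We use $K=1$ for $x=1$, $K=2$ for the original variables, and a large absolute constant $K$ for auxiliary variables. The equation $xy=1$ becomes $\nu(y)=\operatorname{diag}(-1,1,\dots,1)\nu(x)$.

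\emph{Scaling.} The vector $\nu(-s')$ is a reflection of $\nu(s')$, and expanding gives
\[
\|ae+\nu(s)-\nu(-s')\|^2-a^2=\frac{4(s+s')\big((a+1)s-(a-1)s'\big)}{(1+s^2)(1+s'^2)} .
\]
For positive $s,s'$, the equation $s'=\frac{a+1}{a-1}s$ is therefore equivalent to the two comparisons
\[
\|(a-2)e+e-(-e)\|\le\|ae+\nu(s)-\nu(-s')\|\le\|(a+2)e+(-e)-e\| .
\]
Taking $a=4,5,7$ gives multiplication by $5/3$, $3/2$ and $4/3$. Composing these gives multiplication by $2$, $3$ and $5$, and in particular the constant $9$.

\emph{Addition of angles.} Write $s*s'\triangleq(ss'-1)/(s+s')$. For positive $s_1,s_2,s_3$, the relation $s_3=s_1*s_2$ means that the polar angles satisfy $\alpha_3=\alpha_1+\alpha_2$. Chord length increases with the angle on $[0,\pi]$, so this is equivalent to
\[
\|\nu(s_3)-\nu(s_1)\|=\|\nu(s_2)-e\|,\qquad\|\nu(s_1)-e\|\le\|\nu(s_3)-e\| .
\]

\emph{Addition of numbers.} Let $\operatorname{Sum}(x,y,w)$ denote the following conditions, in which $s,s'$ are new variables:
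\[
s*s'=x/8,\qquad(4s)*(4s')=y/8,\qquad(2s)*(2s')=w/20 .
\]
With $A=ss'/(s+s')$ and $A'=1/(s+s')$, the left-hand sides are $A-A'$, $4A-A'/4$ and $2A-A'/2$. The first two add up to $5/2$ times the third. Hence $\operatorname{Sum}(x,y,w)$ implies $x+y=w$.

Conversely, let $x\in[1/2,2]$, $y\in[9,11]$ and $w=x+y$. The three conditions hold when $A=(4y-x)/120$ and $A'=(y-4x)/30$. Both numbers lie in $(0,1/2)$, so $A'\xi^2-\xi+A$ has two positive roots, which we take as $s,s'$.

We encode $x+y=w$ by $\operatorname{Sum}(y,9,y')$, $\operatorname{Sum}(x,y',w')$ and $\operatorname{Sum}(w,9,w')$, with new variables $y',w'$. All auxiliary values are given by finitely many positive continuous functions on compact sets. They therefore lie in $[1/K,K]$ for an absolute constant $K$.
\end{proof}

\subsection{Complexity of $(\mathcal P_T)$}

In the next lemma the sample depends only on the size of the system, and the system itself is written in the actions. This will be needed for planning.

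\begin{lemma}\label{l:encode}
From $N$ one can compute, in time polynomial in $N$, a horizon $T$ and a sample $\F_N$ with zero rewards that have the following property. From any sphere system of size $N$ one can compute in polynomial time a sequence $\bar u\in\{1,2\}^T$ such that, with $x_0=e$:
\begin{enumerate}
\item in every compatible environment, each $x_t$ is within distance $1$ of a sampled state of action $u_t$, so that $B^{\bar u}\ge-T$;
\item $B^{\bar u}=-T$ if and only if the system is solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A test for the vector $e$.} Let
\[
P\triangleq\{-e/d\}\cup\{e\pm e_k,\ \pm e_k/d:\ 2\le k\le d\}.
\]
The vector $e$ is at distance at least $1$ from $P$, and no other unit vector $v$ is. Indeed, such a $v$ satisfies $v(1)\ge-1/(2d)$, $\mu\le1/(2d)$ and $\mu\le1-v(1)$, where $\mu=\max_{k\ge2}|v(k)|$ (and $\mu=0$ if $d=1$). The first two inequalities and $\|v\|=1$ force $v(1)>0$. Then $\mu\le1-v(1)^2\le d\mu^2\le\mu/2$, so $\mu=0$ and $v=e$.

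\emph{Instructions.} The \emph{centers} are the points $20ae$ and $21ae$ for $a\in\{0,2,3,\dots,9\}$. Distinct centers are at least $2$ apart. An \emph{instruction} is one of the following finite maps:
\begin{itemize}
\item $\mathsf{Load}_i$, for $0\le i\le N$, sends every point of $P\cup\{0\}$ to $0$;
\item $\mathsf{Check}_i$, for $0\le i\le N$, sends $0$ to $0$;
\item $\mathsf{Move}(c,c',Q)$, for centers $c,c'$ and $Q\in\mathcal Q$, sends $c+v$ to $c'+Qv$ for $v=0$ and $v=\pm2de_k$, $1\le k\le d$;
\item $\mathsf{Cmp}(j,a,a')$, for $1\le j\le N$ and each type $(a,a')$, sends $21ae$ to $21a'e$ and $20ae$ to $20a'e$.
\end{itemize}
These maps are $1$-Lipschitz. All their points, and the unit balls about the centers, lie in the ball of radius $200d$ about $0$.

\emph{The sample.} Number the instructions from $0$ to $n-1$, starting with $\mathsf{Load}_0$, and let $D=800d$. Whenever instruction $j$ sends $p$ to $p'$, put $(p+jDe,2,0,p')$ in $\F_N$. Two transitions of this form with different $j$ and with $\|p\|,\|p'\|\le200d$ are always consistent: their states are at least $400d$ apart, and their successors are at most $400d$ apart.

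For action $1$, sample the translation $x\mapsto x+De$ at the points $c+jDe$, for all centers $c$ and $0\le j<n$, and at the points $\pm dnDe_k$. By Lemma \ref{l:pin}, every compatible $f(\cdot,1)$ equals this translation on the ball of radius $nD$. Thus the word $1^j2$ \emph{executes} instruction $j$: it applies the map $x\mapsto f(x+jDe,2)$, which is a $1$-Lipschitz extension of the instruction and is the same at every execution.

\emph{The actions.} The sequence $\bar u$ executes the following program.
\begin{enumerate}
\item[(a)] $\mathsf{Load}_0$.
\item[(b)] For $i=0,\dots,N$: $\mathsf{Load}_i$, $\mathsf{Move}(0,0,-I)$, $\mathsf{Check}_i$, $\mathsf{Move}(0,0,-I)$.
\item[(c)] For the $j$th comparison, of type $(a,a')$, put $(c_1,c_1')=(21ae,21a'e)$ and $(c_2,c_2')=(20ae,20a'e)$. For $\ell=1,2$, writing $\tau_\ell=Qz_i$ and $\tau_\ell'=Q'z_{i'}$, execute
\[
\mathsf{Load}_i,\ \ \mathsf{Move}(0,c_\ell,Q),\ \ \mathsf{Cmp}(j,a,a'),\ \ \mathsf{Move}(c_\ell',0,Q'^{-1}),\ \ \mathsf{Check}_{i'} .
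\]
\item[(d)] Repeat $\mathsf{Load}_0$, which takes one stage, until the length is $T=n(14N+6)$. This happens at least once.
\end{enumerate}
Started from $0$, this program follows a trajectory $\bar x_t$ made of sampled transitions. Call $x_t-\bar x_t$ the \emph{offset}. Its norm is $1$ at $t=0$ and never increases, which proves the first assertion. Moreover, $B^{\bar u}=-T$ exactly when some compatible $f$ keeps every $x_t$, $t<T$, at distance at least $1$ from all sampled states of action $u_t$.

\emph{Suppose that such an $f$ exists.} All offsets before time $T$ are then unit vectors, and the input of every $\mathsf{Load}$ is $e$. Let $z_i$ be the image of $e$ under $\mathsf{Load}_i$. Step (a) is followed by a $\mathsf{Load}$, so $z_0=e$. By Lemma \ref{l:pin}, each $\mathsf{Move}$ multiplies the offset by its matrix.

Every pass of (b) and (c) is also followed by a $\mathsf{Load}$, and so ends at $e$. By (b), $\mathsf{Check}_i$ sends $-z_i$ to $-e$. If it sends a unit vector $v$ to $e$, then $\|v+z_i\|\ge2$, and hence $v=z_i$. It follows that in (c) the instruction $\mathsf{Cmp}(j,a,a')$ sends $c_\ell+\tau_\ell$ to $c_\ell'+\tau_\ell'$ for $\ell=1,2$. The Lipschitz inequality for these two points is the $j$th comparison.

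\emph{Suppose that the system has a solution.} Let action $1$ and the $\mathsf{Move}$ instructions act as their isometries. Extend the other instructions by
\[
\mathsf{Load}_i:e\mapsto z_i,\qquad\mathsf{Check}_i:\pm z_i\mapsto\pm e,\qquad\mathsf{Cmp}(j,a,a'):c_\ell+\tau_\ell\mapsto c_\ell'+\tau_\ell',
\]
where $(a,a')$ is the type of the $j$th comparison. The first two extended maps are clearly $1$-Lipschitz. For the third, the inequality between the two new points is the comparison. Each new point is at distance $1$ from its own center, and so is its image. If $a>0$, a new point is at distance at least $a-1$ from the other center, while the images are at distance at most $a'+1=a-1$.

All these transitions are therefore consistent with $\F_N$ and with one another, so a compatible $f$ realizes them. Its trajectory has unit offsets and enters every $\mathsf{Load}$ at $e$. Apart from the points of $P$ in a $\mathsf{Load}$, all sampled states of action $u_t$ other than $\bar x_t$ are at distance at least $2$ from $\bar x_t$. The trajectory thus stays at distance at least $1$ from the sample.
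\end{proof}

\begin{theorem}\label{t:eval}
\textsc{Eval} belongs to $\ER$. It is $\ER$-complete for every fixed $d\ge2$, and NP-complete for $d=1$. Hardness holds with two actions, $L_f=L_\rho=1$ and zero sampled rewards.
\end{theorem}
\begin{proof}
Hardness follows from Lemmas \ref{l:sphere} and \ref{l:encode}. After squaring, the constraints of $(\mathcal P_T)$ are polynomial, which gives membership in $\ER$. For $d=1$, guess the order of the $\mathbf x_t$ and the sampled states on the line. The constraints \eqref{e:cons} then become linear, and linear programming decides whether the value $\theta$ can be reached.
\end{proof}

Consequently, unless $\mathrm{NP}=\ER$, the planar problem has no exact reformulation as a mixed-integer linear program computable in polynomial time.

\subsection{Complexity of the Choice of Actions}

In planning, nothing obliges the actions to spell a well-formed program. We enforce this by letting the environment choose, at the first stage, between running the program and checking its syntax.

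\begin{theorem}\label{t:plan}
\textsc{Plan} belongs to $\EAR$. It is $\EAR$-complete for every fixed $d\ge2$, and $\Sigma_2^p$-complete for $d=1$. Hardness holds with two actions and $L_f=L_\rho=1$.
\end{theorem}
\begin{proof}
For membership, guess $\bar u$ and apply Theorem \ref{t:eval}.

For hardness, take $\mathcal L$ as in \eqref{e:class}, with $\mathcal A\in\mathrm{NP}$ if $d=1$, and fix an input $w$. By Lemma \ref{l:sphere}, each $b$ gives a sphere system that is solvable if and only if $(w,b)\in\mathcal A$. These systems have a common polynomial size $N$. Lemma \ref{l:encode} gives one sample $\F_N$, one horizon $T'$, and words $W(b)\in\U^{T'}$ computable in polynomial time.

Identify bits with actions and build a Boolean circuit for $W$. Let $\beta(b)\in\U^q$ list the values of its inputs and gates. Call the words $\beta(b)W(b)$ \emph{legal}, and let $H=q+T'$ be their length. Writing clauses for each gate and each output, we obtain clauses $C_1,\dots,C_I$ whose satisfying assignments are exactly the legal words.

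\emph{Layers.} Say that a family of transitions is \emph{$R$-bounded} if its states, rewards and successors have norm at most $R$. We use the following observation:
\begin{equation}\label{e:layer}
\begin{minipage}{0.85\textwidth}
a transition $(x,u,r,y)$ with $\|x\|\ge3R$ and $|r|,\|y\|\le R$ is consistent with every member of an $R$-bounded family.
\end{minipage}
\end{equation}
We enlarge $\F_N$ by successive layers, each sampled for both actions. Before adding a layer, we increase an integer $R$ so that it bounds the current sample and the rewards and successors of the new layer. From the outset, $R$ also bounds the trajectories of Lemma \ref{l:encode} and their rewards in $[-1,0]$. The states of the new layer have norm at least $3R$, so consistency needs checking only within each layer. Each layer multiplies $R$ by at most a polynomial factor, so all numbers have polynomial length.

\emph{Checking the clauses.} For $t=H-1,\dots,0$ in this order, add a layer with states $p(t,i,\chi)$, for $1\le i\le I$ and $\chi\in\{0,1\}$, and with one more state $p(t)$ if $t<q$. Place these states at $3Re,6Re,9Re,\dots$, which makes the layer consistent.

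The flag $\chi$ records whether the letters before position $t$ already satisfy $C_i$. An action updates it to $\chi'$ and sends $p(t,i,\chi)$ to $p(t+1,i,\chi')$ with reward $0$. At $t=H-1$ the successor is instead the origin, and the reward is $-T'$ if $\chi'=0$ and $0$ otherwise. Both actions send $p(t)$ to $p(t+1)$ with reward $0$, where $p(q)\triangleq e$.

Let $S=\{p(0),p(0,1,0),\dots,p(0,I,0)\}$, and let $\Delta$ be the spacing of the last layer added.

\emph{Forcing a choice in $S$.} Put $\Lambda=(2I+2)\Delta$, $K=[-\Lambda,\Lambda]^d$, $G=K\cap\frac{\Delta}{4d^2}\Z^d$ and $\varphi(x)=\min_{p\in S}\|x-p\|_\infty$. The grid $G$ contains $S$ and has polynomial size. We claim that
\begin{equation}\label{e:penalty}
\max_{g\in G}\ \varphi(g)-\|x-g\|\ \ge\ \varphi(x)/2\qquad\text{for all }x\in K .
\end{equation}
If $\varphi(x)\ge\Delta/(2d)$, take a nearest grid point, which is within $\Delta/(8d)$ of $x$. Otherwise write $x=p+v$ with $p\in S$ and $\|v\|_\infty=\varphi(x)$. Take $g=p\pm(\Delta/2)e_k$, in the direction of a coordinate of $v$ of largest absolute value. Then $\varphi(g)=\Delta/2$ and
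\[
\|x-g\|^2\le\Delta^2/4-\Delta\varphi(x)+d\varphi(x)^2\le\big(\Delta/2-\varphi(x)/2\big)^2,
\]
which proves the claim.

Let $M=2dH$ and $o_0=0$. For $s=1,\dots,M$, add a layer that sends $o_s+g$ to $o_{s-1}+g$ with reward $\varphi(g)$ for all $g\in G$, where $o_s=4Re$ for the current $R$. It is consistent because $\varphi$ is $1$-Lipschitz. The final layer has the single state $3Re$, with reward $\Lambda$ and successor $o_M$. Set $x_0=(3R+\Lambda)e$ and $T=1+M+H$.

\emph{Value of a sequence.} Let $\omega$ consist of the last $H$ letters of $\bar u$. Let $V(x)$ be the worst-case return of $\omega$ from $x$, for the final sample. It is $H$-Lipschitz, being a minimum of $H$-Lipschitz functions.

In a compatible environment, the first reward is nonnegative and $x_1=o_M+x$ for some $x\in K$. By Lemma \ref{l:pin}, the next $M$ stages translate this point to $x$. By \eqref{e:penalty}, the return is at least $M\varphi(x)/2+V(x)$. Since $M/2\ge\sqrt d\,H$, we obtain
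\[
B^{\bar u}\ge\min_{p\in S}V(p).
\]
If $\omega=\beta(b)W(b)$ with $(w,b)\notin\mathcal A$, then $V(p(0,i,0))=0$ for all $i$, and $V(p(0))>-T'$ by Lemma \ref{l:encode}. Hence $B^{\bar u}>-T'$.

In every other case, some $p\in S$ starts a trajectory for $\omega$ with return $-T'$ that is consistent with the sample. If $\omega$ violates $C_i$, follow the sampled transitions from $p(0,i,0)$. If $\omega$ is legal and $(w,b)\in\mathcal A$, go from $p(0)$ to $e$ and continue with the trajectory of Lemma \ref{l:encode}, which is consistent with all layers by \eqref{e:layer}.

Precede this trajectory by $x_0\to o_M+p\to\dots\to p$ with zero rewards. Only the first of these transitions is not in the sample. It is consistent with the final layer because $\|p\|\le\Lambda$, and with everything else by \eqref{e:layer}. Hence $B^{\bar u}\le-T'$.

Therefore $B^*>-T'$ if and only if $w\in\mathcal L$.
\end{proof}

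\subsection{Bounded Horizons}

Unless $\mathrm{NP}=\ER$, Theorem \ref{t:eval} cannot be proved with two stages, or with any bounded number of them.

\begin{theorem}\label{t:fixed}
For fixed $T$, with $d$ part of the input, \textsc{Eval} is in NP and \textsc{Plan} is in coNP.
\end{theorem}
\begin{proof}
We use the following case of \cite[Theorem 1.2]{GP}. Given a fixed number of rational quadratic equations in any number of variables, one can compute in polynomial time a point in each connected component of their real solution set. The points are given by real univariate representations, on which linear inequalities can be tested in polynomial time \cite{BPR}.

Introduce a variable for each product $\langle\mathbf x_s,\mathbf x_t\rangle$ and $\mathbf r_s\mathbf r_t$. The $O(T^2)$ defining equations describe a set $Y$. The squared constraints of $(\mathcal P_T)$ and the inequality $\sum_t\mathbf r_t\le\theta$ become linear and describe a polyhedron $\Pi$.

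If $Y\cap\Pi$ is nonempty, choose a point of it whose set of active inequalities is maximal for inclusion. Let $E$ be the affine space on which these inequalities are tight, and let $Y'$ be the component of $Y\cap E$ containing the point. The set $Y'\cap\Pi$ is closed in $Y'$. It is also open in $Y'$, because by maximality all other inequalities are strict on it. Hence $Y'\subseteq\Pi$.

The active set is therefore a certificate: the verifier parametrizes $E$, computes points in all components of $Y\cap E$, and accepts if one of them lies in $\Pi$. For \textsc{Plan}, a negative answer is certified by $m^T$ such certificates.
\end{proof}

\section{Relaxation Schemes with Guaranteed Accuracy}\label{s:schemes}

We now return to general $L_f$ and $L_\rho$, and look for lower bounds that are close to $B^{\bar u}$. A rounded trajectory may violate the Lipschitz constraints, and for general quadratic programs a nearly feasible point can be far from every feasible one. The first lemma rules this out for our problem.

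\subsection{Repairing Approximate Transitions}

\begin{definition}[$\eta$-consistency]
Let $0<\eta\le1$. A finite family of triples $(z_i,u_i,z_i')\in\X\times\U\times\X$ is \emph{$\eta$-consistent} if
\begin{align*}
\|z_i'-y\|^2&\le L_f^2\big(\|z_i-x\|^2+\eta^2\big)&&\text{whenever }(x,u_i,r,y)\in\F,\\
\|z_i'-z_j'\|^2&\le L_f^2\big(\|z_i-z_j\|^2+\eta^2\big)&&\text{whenever }u_i=u_j .
\end{align*}
\end{definition}

\begin{lemma}\label{l:repair}
\begin{enumerate}
\item For every $\eta$-consistent family there is a compatible $f$ with $\|f(z_i,u_i)-z_i'\|\le L_f\eta$ for all $i$.
\item Let $f$ be compatible, and let $R\ge1$ bound the norms of the sampled states and of finitely many points $x_i\in\X$. If $z_i,z_i'\in\X$ are within $\gamma\triangleq\eta^2\min(1,L_f)/(36R)$ of $x_i$ and $f(x_i,u_i)$ respectively, then the triples $(z_i,u_i,z_i')$ are $\eta$-consistent.
\end{enumerate}
\end{lemma}
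\begin{proof}
1. Let there be $n$ triples, let $b_1,\dots,b_n$ be an orthonormal basis of $\R^n$, and fix an action $u$. In $\R^d\times\R^n$, send $(x,0)$ to $y$ for each $(x,u,r,y)\in\F$, and send $(z_i,\eta b_i)$ to $z_i'$ whenever $u_i=u$. By $\eta$-consistency this map is $L_f$-Lipschitz. Extend it by Kirszbraun's theorem and project on $\X$, obtaining a map $F$. Then $f(x,u)\triangleq F(x,0)$ interpolates the sample, and $\|F(z_i,0)-F(z_i,\eta b_i)\|\le L_f\eta$.

2. Consider one of the required inequalities, and let $\delta\le4R$ be the distance on its right-hand side. The distance on its left-hand side is at most $L_f(\delta+\beta)$, where $\beta=2\gamma(1+1/L_f)\le\eta^2/(9R)$. Finally, $(\delta+\beta)^2\le\delta^2+9R\beta\le\delta^2+\eta^2$.
\end{proof}

\subsection{The Lattice Relaxation Scheme}

Let $R_0\ge1$ be an integer bounding the norms of $x_0$ and of the sampled states and successors. Compatible trajectories satisfy $\|x_{t+1}\|\le R_0+L_f(\|x_t\|+R_0)$, so they stay in the ball of radius $R=R_0(1+2L_f)^T$. Put $h=\eta^2\min(1,L_f,L_\rho)/(36dR)$.

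\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
$(\mathcal P_T^\eta)$: minimize $\sum_{t<T}\mathbf r_t$ over $\mathbf r_t\in h\Z$ and $\mathbf z_t\in\X\cap(x_0+h\Z^d)$, subject to $\mathbf z_0=x_0$, to the $\eta$-consistency of the triples $(\mathbf z_t,u_t,\mathbf z_{t+1})$, and to
\[
\mathbf r_t\ge\lrho(\mathbf z_t,u_t)-L_\rho\eta\qquad(0\le t<T).
\]
\end{minipage}}\medskip

\begin{theorem}\label{t:lattice}
Let $B_\eta^{\bar u}$ be the value of $(\mathcal P_T^\eta)$, and let $C=L_\rho\sum_{t<T}\sum_{j=0}^tL_f^j$. Then
\[
B^{\bar u}-C\eta\ \le\ B_\eta^{\bar u}\ \le\ B^{\bar u}.
\]
Deciding whether $B_\eta^{\bar u}\le\theta$ is in NP, with $d$, $T$ and the binary expansion of $\eta$ part of the input.
\end{theorem}
\begin{proof}
Take an optimal solution of $(\mathcal P_T)$. Round each coordinate of each state towards the corresponding coordinate of $x_0$, and round each reward downwards. The states remain in $\X$ and move by at most $dh$. The result is feasible for $(\mathcal P_T^\eta)$, by Lemma \ref{l:repair}(2) and because $L_\rho dh+h\le L_\rho\eta$. This proves the upper bound.

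Conversely, take a feasible solution of $(\mathcal P_T^\eta)$, and let $f$ be given by Lemma \ref{l:repair}(1). Its trajectory satisfies $\|x_{t+1}-\mathbf z_{t+1}\|\le L_f\|x_t-\mathbf z_t\|+L_f\eta$. Hence $\lrho(x_t,u_t)\le\mathbf r_t+L_\rho\eta\sum_{j=0}^tL_f^j$. Summing over $t$ gives the lower bound.

Feasible states satisfy $\|\mathbf z_{t+1}\|\le R_0+L_f(\|\mathbf z_t\|+R_0+1)$, and optimal rewards are the least admissible multiples of $h$. An optimal solution therefore has polynomial length. Its constraints can be verified in rational arithmetic after squaring.
\end{proof}

Taking $\eta\le\varepsilon/C$ gives a performance guarantee within $\varepsilon$ of the best possible one, from a program of size polynomial in the input and in $\log(1/\varepsilon)$. Its maximum with the Lagrangian bound of \cite{FEBL12,FEBL13} dominates all the bounds of those papers and has the same accuracy. The price is that the program has integer variables. Theorem \ref{t:gap} below shows that no polynomial-time scheme has this accuracy unless $\mathrm P=\mathrm{NP}$.

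\subsection{The Block Scheme for Contracting Dynamics}

When $L_f<1$, both the integer program and the search through $m^T$ sequences can be avoided.

\begin{theorem}\label{t:block}
Fix $d$, $m$ and rationals $L_f,\varepsilon\in(0,1)$, and let $\X=[0,1]^d$. One can compute in polynomial time a sequence $\bar u$ and a number $B$ such that
\[
B^*-\varepsilon L_\rho T\ \le\ B\ \le\ B^{\bar u}.
\]
The worst-case return of any given sequence can be bounded from below with the same accuracy.
\end{theorem}
\begin{proof}
Scale the rewards so that $L_\rho=1$. Put $\lambda=1/(1-L_f)$, $k=\lceil8\lambda d/\varepsilon\rceil$ and $\eta=\varepsilon/(16\lambda)$. Let $G\ni0$ be a fixed rational grid in $\X$ that has a point within $\eta^2L_f/(36d)$ of every state. Let $\mathcal G$ be the set of maps $g:G\times\U\to G$ whose graphs are $\eta$-consistent. It has bounded size and can be listed in polynomial time.

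Call $f$ and $g$ \emph{close} if they differ by at most $\eta$ on $G\times\U$. By Lemma \ref{l:repair} with $R=d$, each $g\in\mathcal G$ is close to a compatible $f$, and each compatible $f$ is close to some $g\in\mathcal G$. If close maps are driven by the same actions, the distances $\delta_t$ between their trajectories satisfy $\delta_{t+1}\le L_f\delta_t+\eta$. Over $j$ stages, the corresponding sums of $\lrho$ thus differ by at most $\lambda(\delta_0+j\eta)$.

Cut $\bar u$ into an initial block of length $T\bmod k$, followed by blocks of length $k$. Run $g$ on each block separately, starting from a grid point nearest to $x_0$ for the initial block and from $0$ for the others. Let $E_g(\bar u)$ be the total reward, computed from a rational table of $\lrho$ on $G\times\U$ accurate to $\eta$. If $f$ is close to $g$, then $E_g(\bar u)$ differs from the return in $(f,\lrho)$ by at most
\[
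\lambda\big(\eta+\sqrt d\,T/k+T\eta\big)+T\eta\le T(3\lambda\eta+\lambda d/k)\le\varepsilon T/2 .
\]
Hence $E(\bar u)\triangleq\min_{g\in\mathcal G}E_g(\bar u)$ is within $\varepsilon T/2$ of $B^{\bar u}$, and $E(\bar u)-\varepsilon T/2$ is a lower bound with the required accuracy.

The number $E(\bar u)$ depends only on the initial block and on how many times each word of $\U^k$ occurs among the other blocks. There are at most $m^k(T+1)^{m^k}$ possibilities. Enumerate them, and return a maximizer $\bar u$ together with $B=E(\bar u)-\varepsilon T/2$.
\end{proof}

\subsection{Sharpness of the Two Schemes}

The condition $L_f<1$ cannot be replaced by $L_f<c$ for any $c>1$, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:gap}
Fix $d\ge2$ and rationals $L_f>1$ and $\varepsilon\in(0,1)$. Consider instances with $\X=[0,1]^d$, two actions, $L_\rho=1$ and sampled rewards in $[0,1]$. It is $\Sigma_2^p$-hard to distinguish $B^*\ge(1-\varepsilon)T$ from $B^*\le0$. For a given $\bar u$, it is NP-hard to distinguish $B^{\bar u}\le0$ from $B^{\bar u}\ge(1-\varepsilon)T$.
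\end{theorem}

The proof is in Appendix \ref{a:gap}. Together with the lattice scheme, it settles the complexity of the approximate problems.

\begin{corollary}
Let $\theta$ and $\varepsilon>0$ be given in binary, and let $d\ge2$ be fixed or part of the input. As promise problems, distinguishing $B^{\bar u}\le\theta$ from $B^{\bar u}\ge\theta+\varepsilon$ is NP-complete, and distinguishing $B^*\ge\theta+\varepsilon$ from $B^*\le\theta$ is $\Sigma_2^p$-complete.
\end{corollary}
\begin{proof}
Hardness is Theorem \ref{t:gap}. For membership, apply Theorem \ref{t:lattice} with $C\eta<\varepsilon$. The first problem is decided by whether $B_\eta^{\bar u}\le\theta$, and the second by whether some $\bar u$ has $B_\eta^{\bar u}>\theta$.
\end{proof}

\section{Conclusions}\label{s:conclusions}

We have classified exact $\min\max$ generalization in every fixed dimension, for both evaluation and planning. The algebraic part of the difficulty disappears once an exponentially small error is allowed. The difficulty of choosing the actions remains: unless the polynomial hierarchy collapses, polynomially many calls to an NP oracle do not approximate the $\min\max$ value when $L_f>1$ and $d\ge2$.

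Our results do not decide whether accuracy $\varepsilon L_\rho T$ is achievable in polynomial time on the cube when $L_f=1$, or on the unit interval when $L_f\ge1$. The block scheme has a very large exponent, and a practical scheme for contracting systems remains to be found.

\appendix
\section{Proof of Theorem \ref{t:gap}}\label{a:gap}

We first encode a quantified formula in an automaton, and then realize the automaton by a sample.

\subsection{An Automaton with Memoryless Choices}

Our automata have numbered states, a start state, and a state $\bot$ that every letter sends to itself. Each pair (state, letter) is of one of three kinds. A \emph{fatal} pair has no successor, a \emph{deterministic} pair has one, and a \emph{choice} pair has two, which have consecutive numbers. A \emph{resolution} selects, once and for all, one successor for each choice pair. A word \emph{survives} under a resolution if its run meets no fatal pair.

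Deciding a sentence $\Theta:\ \exists b\,\forall\xi\ \neg\phi(b,\xi)$, with Boolean vectors $b,\xi$ and $\phi$ in conjunctive normal form, is $\Sigma_2^p$-complete \cite{Stockmeyer}.

\begin{lemma}\label{l:aut}
From $\Theta$ one can build in polynomial time an automaton over $\{0,1\}$ with the following properties. If $\Theta$ is true, some word of polynomial length survives under no resolution, and this word can be written down from a witness $b$. If $\Theta$ is false, every finite word survives under some resolution.
\end{lemma}
\begin{proof}
We first use the letters $\mathsf{begin}$, $\mathsf{pos}$, $\mathsf{neg}$, $\mathsf{end}$, $\mathsf{exit}$, and $\mathsf{read}_i$ for each variable. Three states \emph{zero}, \emph{one} and \emph{sat} evaluate clauses:
\begin{itemize}
\item (\emph{zero}, $\mathsf{read}_i$) is a choice between \emph{zero} and \emph{one}, so a resolution assigns a value to each variable;
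\item (\emph{one}, $\mathsf{pos}$) and (\emph{zero}, $\mathsf{neg}$) lead to \emph{sat};
\item (\emph{one}, $\mathsf{neg}$) and (\emph{sat}, $\mathsf{end}$) lead to \emph{zero}, and (\emph{zero}, $\mathsf{end}$) is fatal;
\item $\mathsf{exit}$ sends the three states to $\bot$, and all remaining pairs leave them unchanged.
\end{itemize}
Spell a clause by writing $\mathsf{read}_i\,\mathsf{pos}$ or $\mathsf{read}_i\,\mathsf{neg}$ for each literal, followed by $\mathsf{end}$. From \emph{zero}, this word returns to \emph{zero} if the assignment satisfies the clause, and meets a fatal pair otherwise.

The \emph{legal word} of $b$ consists of $\mathsf{begin}$, the unit clauses fixing $b$, the clauses of $\phi$, and $\mathsf{exit}$. The legal words form a product set $A_0\times\dots\times A_H$. Add states $c_0,\dots,c_H$, where $c_0$ is the start state. The pair $(c_0,\mathsf{begin})$ is a choice between \emph{zero} and $c_1$. For $0<t<H$, the letters of $A_t$ send $c_t$ to $c_{t+1}$. The pair $(c_H,\mathsf{exit})$ is fatal. For every $t$, letters outside $A_t$ send $c_t$ to $\bot$.

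If $b$ witnesses $\Theta$, its legal word meets a fatal pair in both branches, whatever the assignment. Suppose that $\Theta$ is false. A word with no legal prefix survives in the branch $c_1$. A word that starts with the legal word of $b$ reaches $\bot$ in the other branch, under a satisfying assignment $(b,\xi)$.

Finally, if there are $a$ letters, encode the $j$th by $0^{j-1}1$. Replace each state $s\ne\bot$ by states $(s,0),\dots,(s,a-1)$. The letter $0$ increments the counter and leads to $\bot$ on overflow. The letter $1$ acts on $(s,j-1)$ as the $j$th letter acts on $s$, and resets the counter. Choice pairs correspond bijectively, so both properties are preserved. Number $(\textit{one},0)$, $(\textit{zero},0)$ and $(c_1,0)$ consecutively.
\end{proof}

\subsection{The Sample}

Write $L=L_f$, and let the automaton have states $1,\dots,n$. Let $\kappa$ be the least integer with $L^\kappa\ge32d+n/(L-1)$. Put
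\[
\sigma=L^{-\kappa-3},\qquad w=\frac{(L-1)\sigma}{n},\qquad p_i=\sigma+iw,\qquad\delta=\frac{w}{2L},
\]
\[
\zeta=\min\Big\{\frac\varepsilon4,\ \frac{(L-1)\delta}2,\ \frac{\delta}{8d(\kappa+2)L^{\kappa+1}}\Big\}.
\]
The numbers $1/\delta$ and $1/\zeta$ are polynomially bounded in $n$.

For $0\le j\le\kappa+2$, \emph{level $j$} consists of the points $L^jp_ie$, $1\le i\le n$. Let $Z$ be the union of the levels. Its last point is $e$. A point of level $j$ is at distance at least $L^jw$ from the rest of $Z$, and $L^\kappa w\ge64d\delta$.

The pair $(i,\ell)$ is represented by the point $L^{\kappa+\ell}p_ie$. A point of $Z$ is \emph{live} unless it represents a fatal pair. If $z$ represents a choice pair, its \emph{hole} is the set $\{x\in\X:\|x-z\|_\infty\le\delta\}$. Let $\Phi(x)$ be the $\ell_\infty$ distance from $x$ to the union of the live points and the holes.

Define $\psi:[0,1]\to[p_1,p_n]$ as follows. Within $3\delta$ of the abscissa of a deterministic pair with successor $i'$, it equals $p_{i'}$. Within $3\delta$ of the abscissa of a choice pair with successors $i',i'+1$, it equals $p_{i'}+w/2$. At $0$ and at the other abscissas of $Z$, it equals $p_\bot$. Elsewhere it is obtained by linear interpolation. Its slope is at most $nw/(L^\kappa w-6\delta)\le n/(L^\kappa-3)\le L-1$ in absolute value. Hence the maps
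\[
g_1(x)=\big(\min(Lx(k),1)\big)_{k\le d},\qquad g_2(x)=\big(\psi(x(1)),\Phi(x),0,\dots,0\big)
\]
are $L$-Lipschitz from $\X$ to $\X$, and $g_2$ is constant on each hole.

Let $\X'$ be the set of states at $\ell_\infty$ distance at least $\delta$ from the center of every hole. It is a union of polynomially many rational boxes. For action $1$, sample $g_1$ on a rational $\zeta/(2L)$-net of $\X$. For action $2$, sample $g_2$ on a rational $\zeta/(2L)$-net of $\X'$ contained in $\X'$. Both nets can be built in polynomial time. The sampled reward at $x$ is its \emph{height} $x(2)$. The initial state is $p_ie$, where $i$ is the start state.

Every compatible $f$ satisfies
\begin{equation}\label{e:approx}
\|f(x,1)-g_1(x)\|\le\zeta,\qquad
\|f(x,2)-g_2(x)\|\le\zeta+\sum_zL\big(\delta-\|x-z\|_\infty\big)_+ ,
\end{equation}
where $z$ runs over the centers of the holes. For action $1$, and for action $2$ on $\X'$, this follows by comparing with a nearest sampled state. A point $x$ of the hole of $z$ is at distance $\delta-\|x-z\|_\infty$ from a point of $\X'$ in the same hole, which gives the remaining case.

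\subsection{The Case of a False Sentence}

For a resolution $\pi$, modify $g_2$ on the hole of each $z$ by adding $\pm L(\delta-\|x-z\|_\infty)e$, with the sign of the selected successor. The resulting map $g_2^\pi$ is continuous, and it is $L$-Lipschitz on $\X'$ and on each hole. It is therefore $L$-Lipschitz on the convex set $\X$. With the height as reward, $(g_1,g_2^\pi)$ is a compatible environment.

Since $L\delta=w/2$, the block of actions $1^{\kappa+\ell}2$ simulates the letter $\ell$ on level $0$, provided that the pair is not fatal. Any other block $1^j2$ sends level $0$ to $p_\bot e$, and every block fixes $p_\bot e$.

Given $\bar u$, read off its letters up to the first block that is not a letter, or up to its end if there is none. Choose $\pi$ under which this word survives. The trajectory then stays in $Z$, at height $0$. Hence $B^*\le0$ for every horizon.

\subsection{The Case of a True Sentence}

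Let $\ell_1\dots\ell_N$ survive under no resolution. Play the blocks $1^{\kappa+\ell_k}2$ for $k=1,\dots,N$, and then play action $1$ until the end. Fix a compatible environment. Let $y_k$ be the state after $k$ blocks, and let $v_k$ be the state just before the $k$th action $2$. Write $j=\kappa+\ell_k$ when discussing block $k$.

By \eqref{e:approx}, we always have $y_k(1)\in[p_1-\zeta,p_n+\zeta]$ and $y_k(2)\ge\Phi(v_k)-\zeta$. Together with the choice of $\zeta$, this gives
\begin{equation}\label{e:track}
\|v_k-g_1^{\,j}(y_{k-1})\|\le\delta,\qquad\operatorname{dist}\big(v_k(1),[L^jp_1,L^jp_n]\big)\le\delta .
\end{equation}

\noindent\textbf{Claim.} $y_N(2)\ge\delta$.

\smallskip
If $y_{k-1}(2)\ge\delta$, then $v_k(2)\ge L^\kappa\delta-\delta\ge3\delta$. Holes have height at most $\delta$, so $\Phi(v_k)\ge2\delta$ and $y_k(2)\ge\delta$. If the claim fails, we therefore have $y_k(2)<\delta$ and $\Phi(v_k)<2\delta$ for all $k\le N$.

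In that case there are live points $z_k$ with $s_k\triangleq\|v_k-z_k\|_\infty<3\delta$. By \eqref{e:track} and the spacing of $Z$, the point $z_k$ is on level $j$. It thus represents a pair $(i_k,\ell_k)$ that is not fatal. The point $g_1^{\,j}(y_{k-1})$ is within $4\delta$ of $z_k$ in each coordinate. None of its coordinates equals $1$, so it equals $L^jy_{k-1}$. Consequently
\begin{equation}\label{e:near}
\|y_{k-1}-p_{i_k}e\|_\infty\le4\delta/L^\kappa\le\delta/(8d).
\end{equation}
In particular, $i_1$ is the start state.

Let $k<N$. We have $\psi(v_k(1))=\psi(z_k(1))$, and $v_k$ lies in no hole centered at a point other than $z_k$. If $(i_k,\ell_k)$ is deterministic, \eqref{e:approx} and \eqref{e:near} give $|p_{i_{k+1}}-\psi(z_k(1))|\le\delta/(4d)<w$, so $i_{k+1}$ is its successor. If it is a choice pair, they give
\[
|p_{i_{k+1}}-\psi(z_k(1))|\le L(\delta-s_k)_++\delta/(4d).
\]
The left-hand side is an odd multiple of $w/2=L\delta$, so it equals $L\delta$. Hence $i_{k+1}$ is one of the two successors, and $Ls_k\le\delta/(4d)$.

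Suppose that the same choice pair occurs at two indices $k,k'<N$. Then
\[
\|y_k-y_{k'}\|\le L\sqrt d\,(s_k+s_{k'})\le\delta/2,
\]
and \eqref{e:near} gives $|p_{i_{k+1}}-p_{i_{k'+1}}|<w$. The same successor is thus selected both times. So $i_1,\dots,i_N$ is the run of $\ell_1\dots\ell_N$ under some resolution, and it meets no fatal pair. This contradiction proves the claim.

\smallskip
By \eqref{e:approx}, action $1$ takes a height $a\ge\delta$ to a height of at least $\min\{(1+L)a/2,\,1-\zeta\}$. After $O(\log(1/\delta))$ further stages, the height is and remains at least $1-\zeta$. From then on, every reward is at least $1-2\zeta\ge1-\varepsilon/2$.

Let $T_1$ be a polynomial bound, computed from $\Theta$, on the number of earlier stages. Their rewards are at least $-1$, since sampled rewards are nonnegative and every state is within $\delta+\zeta\le1$ of a sampled state of each action. With $T=\lceil4T_1/\varepsilon\rceil$, we obtain
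\[
B^*\ge B^{\bar u}\ge(1-\varepsilon/2)(T-T_1)-T_1\ge(1-\varepsilon)T .
\]
This proves the first assertion of the theorem.

For the second, take $b$ empty. The sequence $\bar u$ above can then be computed from $\phi$. It satisfies $B^{\bar u}\le0$ if $\phi$ is satisfiable, and $B^{\bar u}\ge(1-\varepsilon)T$ otherwise. \qed

\end{document}
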